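# On the depth of turning points in double one-parametric optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the standard embedding for problems with one quadratic constraint on a polytope. Pathfollowing meets a dead end when a component of the feasible set shrinks to a point while another component survives. The depth $h$ of a dead end is the fraction of the elapsed parameter range that must be given up in order to leave it. We prove the sharp inequality $\sum\max\{2h-1,0\}\le 1$, summed over all dead ends, for every dimension and every number of linear constraints. From a dead end of depth at least $3/4$, one linear program yields a jump. If $3/4$ is replaced by a smaller constant, finding a jump is NP-hard.

The same constants govern the Mangasarian-Fromovitz constraint qualification. If it holds on the last three quarters of the elapsed range, a nonempty feasible set is contractible or homotopy equivalent to a sphere. If it holds on a final fraction greater than one half, we obtain a sharp bound on the Lusternik-Schnirelmann category. For the fraction one half, the homotopy type of every finite complex occurs.

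**Keywords:** parametric optimization, turning points, jumps, nonconvex quadratic optimization, constraint qualification, sphere theorem

## 1 Introduction

The object of this paper is the embedding

$$P(t):\qquad \min\{(x-x^o)^TD(x-x^o)\mid x\in M(t)\},\qquad t\in\mathbb R,$$

$$M(t):=\{x\in P\mid g(x)+(t-1)g(x^o)\le 0\},$$

where $D$ is positive definite and $P=\{x\in\mathbb R^n\mid a_j^Tx+b_j\le0,\ j\in J\}$ with $J$ finite and $a_j\neq0$. Throughout we assume:

**(C1)** $P$ is bounded and has interior points, and $g$ is a nonconstant quadratic function.

**(C2)** $x^o\in\operatorname{int}P$ and $g(x^o)>0$.

For concave $g$ this is the embedding $P_2(t)$ of Mbunga [13]. We allow indefinite $g$, but all our examples and hard instances have concave $g$.

Let $t_o\le0$ be the largest $t$ with $M(t)=P$, and let $t^*$ be the largest $t$ with $M(t)\ne\emptyset$. We call $[t_o,t]$ the *elapsed range* at $t$.

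### The question

The main obstacle in [13], as in the general theory [10], is a turning point at which a component of $M(t)$ shrinks to a point and disappears. No jump is available there. In [13] it is proposed to search a sufficiently large ball for a new starting point. It is also observed there that the topology of $M(t)$ does not change while the Mangasarian-Fromovitz constraint qualification (MFCQ) holds.

We ask for the quantitative counterpart of these observations. *For how long can the sets $M(t)$ carry separate components, or a complicated topology, and does a long-lived obstacle reveal a way around it?* We measure durations as fractions of the elapsed range. The answers do not depend on $n$, $J$, $D$ or $x^o$.

- The depths $h$ of all dead ends satisfy $\sum\max\{2h-1,0\}\le1$, and the constant is optimal (Theorem 1).
- If $k$ dead ends of depth at least $\frac12+\frac1{2(k+1)}$ are known, one linear program jumps out of all of them (Theorem 2). Unless P = NP, no polynomial algorithm improves this threshold or the guaranteed landing level (Theorem 3).
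- Let the MFCQ hold on a final fraction $h$ of the elapsed range, and let the feasible set be nonempty. For $h>1/2$ its category is less than $2h/(2h-1)$. For $h\ge3/4$ it is contractible or a homotopy sphere (Theorem 4). Both statements are sharp, and for $h=1/2$ every finite complex occurs up to homotopy (Theorem 5).

### Earlier work

Depth is a normalized form of the barrier height used in simulated annealing [12] and in persistent homology. Known bounds on the topology of sets given by quadratic inequalities [2, 5] grow with the dimension or the number of constraints. The paper [4] bounds lifetimes of homology classes by metric widths.

Our basic estimate adapts Rankin's argument for spherical codes with obtuse angles [16]. The quadratic on a simplex that shows sharpness is familiar from Motzkin and Straus [14]. The additional step in Theorem 1 is to combine dead ends of different depths and at different levels.

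The closest relative of Theorem 4 is Petrunin's theorem [15]: a closed submanifold of the unit ball with normal curvatures below $2/\sqrt3$ is homeomorphic to a sphere. We borrow from it the exclusion of three mutually distant points and the Veronese examples. Our sets need not be manifolds and satisfy no curvature bound. We therefore replace the geodesic argument by products of zero divisors, as used by Farber [7]. We have not found Theorems 1–5 in the literature.

Section 2 collects the notions we need. Section 3 treats dead ends and jumps, and Section 4 the MFCQ. Section 5 contains applications.

## 2 Theoretical Background

Put

$$Q(x):=\frac{\max_Pg-g(x)}{g(x^o)},\qquad N(\tau):=\{x\in P\mid Q(x)\ge\tau\},\qquad T:=\max_PQ .$$

Then $\min_PQ=0$, $N(\tau)=M(t_o+\tau)$ and $T=t^*-t_o$. The function

$$K(x,y):=Q(x)+\tfrac12\nabla Q(x)^T(y-x)$$

is symmetric and affine in each argument, and $K(x,x)=Q(x)$. Evaluating $Q\geq0$ at convex combinations gives

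$$\sum_{i,j}w_iw_jK(x^i,x^j)\ge0\qquad\text{for all }x^i\in P,\ w_i\ge0. \tag{1}$$

For points with $Q>0$ let $\kappa(x,y):=K(x,y)/\sqrt{Q(x)Q(y)}$. For $m$ such points, the weights $w_i=Q(x^i)^{-1/2}$ yield

$$m+\sum_{i\ne j}\kappa(x^i,x^j)\ge0. \tag{2}$$

The *pass level* $\pi(x,y)$ is the supremum of all $\tau$ such that a path in $N(\tau)$ joins $x$ and $y$. Clearly

$$\pi(x,y)\ge\min_{[x,y]}Q,\qquad \pi(x,z)\ge\min\{\pi(x,y),\pi(y,z)\}. \tag{3}$$

**Definition 1.** A point $\bar x$ is a *dead end* if it is an isolated point of $M(\bar t)$ for some $\bar t<t^*$. Equivalently, it is a strict, nonglobal local minimizer of $g$ on $P$. In this case $\bar t=t_o+Q(\bar x)$. We put

$$\pi(\bar x):=\sup\{\pi(\bar x,y)\mid y\in P,\ y\ne\bar x,\ Q(y)\ge Q(\bar x)\}.$$

The *depth* of $\bar x$ is $h(\bar x):=1-\pi(\bar x)/Q(\bar x)$.

Thus one must go back from $\bar t$ by $h(\bar x)(\bar t-t_o)$ before the component of $\bar x$ meets another point of $M(\bar t)$.

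**Definition 2.** A point $z\in P$ is a *jump* from the dead end $\bar x$ if $Q(z)>\pi(\bar x)$, and $z$ and $\bar x$ lie in different components of $\{x\in P\mid Q(x)>\pi(\bar x)\}$.

So a jump reaches another component at a better parameter value than going back would.

Call $x\in P$ *critical*, and $Q(x)$ a *critical value*, if $\nabla Q(x)^T(y-x)\le0$ for all $y\in P$. The critical values form a compact set. Since $P$ has interior points, the MFCQ fails at $x\in N(\tau)$ exactly when $x$ is critical and $Q(x)=\tau$. The following lemma is standard (cf. [11]).

**Lemma 1.** *If $\sigma<\tau\le T$ and $[\sigma,\tau]$ contains no critical value, then $N(\tau)$ is a deformation retract of $N(\sigma)$.*

*Proof.* Let $\Pi$ be the nearest point map onto $P$. The field $v(x)=\Pi(x+\nabla Q(x))-x$ is Lipschitz, and its forward flow preserves $P$. It vanishes only at critical points and satisfies $\nabla Q^Tv\ge\|v\|^2$. Hence $Q$ increases at a uniformly positive rate while $\sigma\le Q\le\tau$. Stop each trajectory when it enters $N(\tau)$. ∎

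**Remark 1.** Let $R$ be a nonconstant convex quadratic function on a polytope, regarded in its affine hull, and let $\min R<\gamma\le\max R$. Put $g=\gamma-R$ and choose an interior point $x^o$ with $R(x^o)<\gamma$. Then $g$ is concave, $M(1)=\{R\ge\gamma\}$, and $Q$ is a positive multiple of $R-\min R$. Depths and jumps do not depend on this multiple, so we describe examples by giving $R$.

The *category* $\operatorname{cat}X$ is the least number of open sets that cover $X$ and are each contractible in $X$. It is a homotopy invariant, and $\operatorname{cat}\mathbb{RP}^{m-1}=m$. We use two classical facts (cf. [9]).

**(L1)** If open sets $W_1,\dots,W_r$ cover a space and the cohomology class $\alpha_i$ vanishes on $W_i$, then $\alpha_1\cdots\alpha_r=0$.

**(L2)** A connected finite complex of category at most 2 has a free fundamental group.

Finally, a *label cover instance* consists of a bipartite graph $(U,V,E)$, a finite set $L$, and maps $\varphi_{uv}:L\to L$ for $uv\in E$. A labelling $l:U\cup V\to L$ satisfies the edge $uv$ if $\varphi_{uv}(l(u))=l(v)$. The *value* of the instance is the largest fraction of edges satisfied by one labelling.

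**Theorem A** ([3, 17]). *For every $\delta>0$ there is a set $L$ for which it is NP-hard to distinguish instances of value $1$ from instances of value at most $\delta$.*

## 3 Properties of the dead ends

**Lemma 2.** *Let $x,y\in P$ with $Q(x),Q(y)>0$, and let $\min_{[x,y]}Q\le\sigma\le\frac12\min\{Q(x),Q(y)\}$. Then*

$$\kappa(x,y)\le\frac{\sigma}{Q(x)}+\frac{\sigma}{Q(y)}-1 .$$

*Proof.* For some $0<\lambda<1$ we have

$$(1-\lambda)^2(Q(x)-\sigma)+2\lambda(1-\lambda)(K(x,y)-\sigma)+\lambda^2(Q(y)-\sigma)\le0 .$$

The inequality of arithmetic and geometric means gives $K(x,y)\le\sigma-\sqrt{(Q(x)-\sigma)(Q(y)-\sigma)}$. With $\alpha=\sigma/Q(x)$ and $\beta=\sigma/Q(y)$ this reads

$$\kappa(x,y)\le\sqrt{\alpha\beta}-\sqrt{(1-\alpha)(1-\beta)}=\frac{\alpha+\beta-1}{\sqrt{\alpha\beta}+\sqrt{(1-\alpha)(1-\beta)}} .$$

The numerator is nonpositive. The denominator lies in $(0,1]$ by the Cauchy-Schwarz inequality. ∎

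**Theorem 1 (Depth Theorem).** *Assume (C1) and (C2). Then*

$$\sum_{\bar x\ \mathrm{dead\ end}}\max\{2h(\bar x)-1,\,0\}\le1 .$$

*In particular, for $h>1/2$ there are at most $1/(2h-1)$ dead ends of depth at least $h$.*

*Proof.* Let $x^1,\dots,x^{m-1}$ be distinct dead ends of depth greater than $1/2$, and let $x^m$ maximize $Q$ on $P$. Number them so that $q_i:=Q(x^i)$ is nondecreasing. Put $\pi_{ij}:=\pi(x^i,x^j)$ and, for $l<m$,

$$\sigma_l:=\max_{j>l}\pi_{lj}\le\pi(x^l)<q_l/2 .$$

*Step 1.* By (3), Lemma 2 applies to each pair with $\sigma=\pi_{ij}$. Inserting the result in (2) gives

$$\sum_{i=1}^m\sum_{j\ne i}\Big(1-\frac{2\pi_{ij}}{q_j}\Big)\le m .$$

We may therefore fix an index $i$ with

$$\sum_{j\ne i}\Big(1-\frac{2\pi_{ij}}{q_j}\Big)\le1. \tag{4}$$

*Step 2.* We construct a bijection $\omega:\{1,\dots,m-1\}\to\{1,\dots,m\}\setminus\{i\}$ with

$$\omega(l)\ge l,\qquad \pi_{i,\omega(l)}\le\sigma_l. \tag{5}$$

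Put $i_0=i$. As long as $i_p<m$, let $i_{p+1}$ be an index $j>i_p$ that maximizes $\pi_{ij}$. The numbers $\pi_{i,i_p}$ are nonincreasing in $p$, starting from $\pi_{ii}=q_i$. Define $\omega(i_p)=i_{p+1}$, and $\omega(l)=l$ for all other $l$. We check the second condition in (5), using (3).

- If $l<i$, then $\sigma_l\ge\pi_{il}$ by definition.
- If $l=i_p$, then $\sigma_l\ge\pi_{l,i_{p+1}}\ge\min\{\pi_{i,i_p},\pi_{i,i_{p+1}}\}=\pi_{i,i_{p+1}}$.
- If $i_p<l<i_{p+1}$, then $\sigma_l\ge\pi_{l,i_{p+1}}\ge\min\{\pi_{il},\pi_{i,i_{p+1}}\}=\pi_{il}$.

*Step 3.* By (5),

$$2h(x^l)-1\le1-\frac{2\sigma_l}{q_l}\le1-\frac{2\pi_{i,\omega(l)}}{q_{\omega(l)}} .$$

Sum over $l$ and use (4). ∎

### 3.1 Illustrative examples

**Example 3.1.** In [13, Example 3.2] the polytope has the vertices $(10,3)$, $(11,6)$, $(5,8)$, $(4,2)$, and $g(x)=9-\|x-(10,4)\|^2$. The vertex $(11,6)$ is a dead end with $g=4$. The best way out passes through $(10.7,6.1)$, where $g=4.1$. Since $\max_Pg=9$, the depth is $0.1/5=1/50$.

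**Example 3.2 (sharpness).** On the simplex $\{x\in\mathbb R^{k+1}\mid x\ge0,\ \sum x_i=1\}$ let $R=\sum x_i^2+\varepsilon x_{k+1}$, with $0<\varepsilon<1$. For $i\le k$ we have

$$R(x)\le1-(1-x_i)(2x_i-\varepsilon).$$

Thus $R<1$ for $\frac12\le x_i<1$, and $R\le\frac{1+\varepsilon}2$ for $x_i=\frac12$. Also $\min R\ge\frac1{k+1}$. Hence the first $k$ unit vectors are dead ends of depth at least $(1-\varepsilon)\big(\frac12+\frac1{2k}\big)$.

So for every $k$ the sum in Theorem 1 comes arbitrarily close to 1. Moreover, the number of dead ends of depth greater than $1/2$ has no absolute bound.

### 3.2 Jumps from deep dead ends

Given dead ends $x^1,\dots,x^k$, consider the linear program

$$\max\Big\{\sum_{i=1}^kQ(x^i)^{-1/2}\,\nabla g(x^i)^Ty\ \Big|\ y\in P\Big\}. \tag{LP}$$

For $k=1$ the weight is irrelevant. One then moves to a point at which the linearized constraint is violated *most*. Put

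$$\ell_k(c):=\frac{kc^2}{1-(k-1)c}\qquad(0<c\le1/k).$$

Clearing denominators shows that $\ell_k(c)-\frac{1-c}2$ has the sign of $((k+1)c-1)(c+1)$. Hence

$$\ell_k(c)\ge\frac{1-c}2\iff c\ge\frac1{k+1}. \tag{6}$$

In the same way, $\ell_k(c)<1$ for $c<1/k$.

**Theorem 2 (Jump Theorem).** *Assume (C1) and (C2). Let $x^1,\dots,x^k$ be distinct dead ends of depth at least $\frac{1+c}2$, where $c>0$. Let $z$ solve (LP), and let $x^*$ be any global minimizer of $g$ on $P$. Then:*

*(a) The segment $[z,x^*]$ lies in $N(\ell_k(c)\,T)$.*

*(b) If $c\ge\frac1{k+1}$, then $z$ is a jump from each $x^i$. For $k=1$ this covers every dead end of depth at least $3/4$.*

*Proof.* (a) Theorem 1 gives $c\le1/k$. Apply Lemma 2 to any two of the points $x^1,\dots,x^k,x^*$, taking for $\sigma$ the smaller of their $Q$-values multiplied by $\frac{1-c}2$. This gives $\kappa\le-c$ for every such pair.

Let $w_i=Q(x^i)^{-1/2}$. The point $z$ minimizes the affine function $y\mapsto\sum_iw_iK(x^i,y)$ on $P$. So for $y\in[z,x^*]$,

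$$\sum_iw_iK(x^i,y)\le\sum_iw_iK(x^i,x^*)\le-kc\sqrt T .$$

Use (1) with weight $\theta w_i$ at $x^i$ and weight 1 at $y$, where $\theta\geq0$:

$$0\le\theta^2k\,(1-(k-1)c)-2\theta kc\sqrt T+Q(y).$$

The choice $\theta=c\sqrt T/(1-(k-1)c)$ gives $Q(y)\ge\ell_k(c)T$.

(b) By (6) and $Q(x^i)<T$ we have $\pi(x^i)\le\frac{1-c}2Q(x^i)<\ell_k(c)T$. So $z$ and $x^*$ lie in one component of $\{Q>\pi(x^i)\}$. This component does not contain $x^i$, because $\pi(x^i,x^*)\le\pi(x^i)$. ∎

#### 3.2.1 Optimality of the jump

**Theorem 3.** *Fix $k\ge1$, $0<c_0<1/k$ and $\rho\ge0$ such that*

$$c_0<\frac1{k+1}\qquad\text{or}\qquad\rho>\ell_k(c_0).$$

*Unless P = NP, no polynomial algorithm solves the following task. Given rational data with concave $g$, and $k$ dead ends of depth at least $\frac{1+c_0}2$, find a point $z$ that is a jump from each of them and satisfies $Q(z)\ge\rho T$.*

The case $k=1$, $\rho=0$ shows that $3/4$ is the exact threshold. The encoding of two-prover games by quadratic programs, which we use below, is due to [6, 8].

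*Proof. Step 1 (constants).* By (6), the hypothesis says that $\ell_k(c_0)<\max\{\frac{1-c_0}2,\rho\}$. After decreasing $\rho$ slightly we may assume that it is rational. Choose rational numbers $c\in(c_0,1/k)$, $S>1$ and $\delta>0$ such that, with $\ell:=\ell_k(c)$,

$$\ell+S\delta<\theta:=\max\Big\{\frac{1-c}2,\rho\Big\},\qquad \frac{1-c}2+\frac{S-1}4\le\frac{1-c_0}2 .$$

Since $c<1/k$, there are unit vectors $v_1,\dots,v_k$ with pairwise inner products $-c$. The vector $p:=-\frac{c}{1-(k-1)c}\sum v_i$ satisfies $p^Tv_i=-c$ and $\|p\|^2=\ell<1$.

*Step 2 (the instance).* Given a label cover instance, let $P$ consist of all nonnegative vectors $(\alpha_1,\dots,\alpha_k,\lambda,\nu,y)$ with

$$\sum_i\alpha_i+\lambda=1,\qquad\nu\le\lambda,\qquad\sum_{l\in L}y_{wl}=\nu\quad(w\in U\cup V),$$

$$y_{vl}=\sum_{l':\,\varphi_{uv}(l')=l}y_{ul'}\qquad(uv\in E,\ l\in L).$$

Put $F(y):=|E|^{-1}\sum_{uv\in E}\sum_ly_{vl}^2$. If $\nu>0$, choose the labels independently with probabilities $y_{wl}/\nu$. The expected fraction of satisfied edges is then $F(y)/\nu^2$. Hence $F(y)$ is at most $\lambda^2$ times the value of the instance.

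Define the positive semidefinite quadratic form

$$R:=\Big\|\sum_i\alpha_iv_i+\lambda p\Big\|^2+(S-\ell)F(y).$$

Its coefficients are rational. Its minimum on $P$ is 0, because $p$ is a negative multiple of $\sum v_i$. Remark 1 produces $g$ and $x^o$ in polynomial time, and we identify $Q$ with $R$. Then $K$ is the bilinear form of $R$. On $P$ we have

$$R=(1+c)\sum_i\alpha_i^2+(c+\ell)\lambda^2+(S-\ell)F(y)-c .$$

Consequently, for each $i$,

$$R\le\psi(\alpha_i),\qquad\text{where }\psi(\alpha):=(1+c)\alpha^2+(S+c)(1-\alpha)^2-c. \tag{7}$$

Let $x^i$ be the point of $P$ with $\alpha_i=1$. Then $R(x^i)=1$.

*Step 3 (value 1).* A perfect labelling gives a point $x^*$ with $\lambda=\nu=F=1$ and $R(x^*)=S>1$. The convex function $\psi$ satisfies $\psi(1)=1$ and

$$\psi(\tfrac12)=\frac{1-c}2+\frac{S-1}4\le\frac{1-c_0}2 .$$

By (7), each $x^i$ is therefore a dead end of depth at least $\frac{1+c_0}2$. On $[x^i,x^*]$ equality holds in (7), so $\pi(x^i)\ge\min\psi\ge\frac{1-c}2$.

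A correct output $z$ thus satisfies

$$z\in P,\qquad R(z)\ge\theta,\qquad K(z,x^i)<R(z)\quad(i=1,\dots,k). \tag{8}$$

Indeed, if $K(z,x^i)\ge R(z)$, then convexity gives $R\ge R(z)$ on $[z,x^i]$, and $z$ is not a jump from $x^i$.

*Step 4 (value at most $\delta$).* Suppose that $z$ satisfies (8). Write $z=\sum\alpha_ix^i+\lambda z'$, where $z'\in P$ has $\lambda$-coordinate 1. Then $R(z')\le\ell+S\delta<R(z)$, so $K(z,z')<R(z)$ by the Cauchy-Schwarz inequality. This gives

$$R(z)=\sum_i\alpha_iK(z,x^i)+\lambda K(z,z')<R(z),$$

a contradiction.

So running the algorithm up to its time bound and testing (8) distinguishes the two cases of Theorem A. ∎

## 4 Long intervals on which the MFCQ holds

**Definition 3.** Let $t_o<t_1<t_2\le t^*$. The interval $[t_1,t_2]$ is an *MFCQ interval* if the MFCQ holds at every point of $M(t)$ for all $t\in[t_1,t_2]$. Its *relative length* is $h:=(t_2-t_1)/(t_2-t_o)$.

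**Theorem 4 (Sphere Theorem).** *Assume (C1) and (C2), and let $[t_1,t_2]$ be an MFCQ interval of relative length $h$.*

*(a) If $h>1/2$, then $\operatorname{cat}M(t_2)<\dfrac{2h}{2h-1}$.*

*(b) If $h\ge3/4$, then $M(t_2)$ is contractible or homotopy equivalent to a sphere $S^d$, $d\ge0$.*

*Proof.* Put $\tau=t_2-t_o$ and $X=N(\tau)$. Being compact and semialgebraic, $X$ is a finite complex. Since the critical values form a closed set, there is $0<\sigma<(1-h)\tau$ such that $[\sigma,\tau]$ contains none of them. Lemma 1 gives a retraction $r:N(\sigma)\to X$. The set

$$W:=\{(x,y)\in X\times X\mid Q>\sigma\text{ on }[x,y]\}$$

is open and symmetric, and it contains the diagonal. The two projections $W\to X$ are homotopic by $r((1-\lambda)x+\lambda y)$.

(a) For $(x,y)\notin W$, Lemma 2 gives $\kappa(x,y)\le2\sigma/\tau-1<-(2h-1)$. Consider $m$ points of $X$, no two of which form a pair in $W$. By (2), $(m-1)(2h-1)<1$, that is, $m<2h/(2h-1)$.

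Take a maximal family $x^1,\dots,x^m$ of this kind. The open sets $V_i=\{y\mid(x^i,y)\in W\}$ cover $X$. The homotopy above contracts $V_i$ to $x^i$ in $X$.

(b) Now $m\le2$. We write $X=V_1\cup V_2$, allowing $V_1=V_2$. If $X$ is disconnected, then $V_1$ and $V_2$ are its components, both are contractible, and $X\simeq S^0$. Let $X$ be connected.

*Step 1 (homology).* Fix a coefficient field $\mathbb F$. By (L1), any product of two classes of positive degree in $H^*(X;\mathbb F)$ vanishes.

Among any three points of $X$, some pair lies in $W$. So the open sets $W_{ij}=\{(y^1,y^2,y^3)\mid(y^i,y^j)\in W\}$, $i<j$, cover $X^3$. For a class $u$, let $u_i$ be its pullback from the $i$-th factor. Then $u_i-u_j$ vanishes on $W_{ij}$.

Suppose that $u,v$ are linearly independent homogeneous classes of positive degree. By (L1),

$$0=(u_1-u_2)(v_1-v_3)(u_2-u_3)=\pm\,u\otimes u\otimes v\ \pm\ v\otimes u\otimes u .$$

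The other six terms of the expansion vanish because they repeat an index. The right-hand side is nonzero by the Künneth theorem, a contradiction.

Thus $\dim\widetilde H^*(X;\mathbb F)\le1$ for every field. By universal coefficients, $\widetilde H_*(X;\mathbb Z)$ is zero or a single copy of $\mathbb Z$.

*Step 2 (homotopy type).* By (L2) and Step 1, the fundamental group is trivial or $\mathbb Z$. In the first case the theorems of Hurewicz and Whitehead finish the proof.

In the second case $H_j(X;\mathbb F)=0$ for $j\ge2$. Let $\widetilde X$ be the universal cover, and let $\Lambda=\mathbb F[\zeta,\zeta^{-1}]$ act through the deck group. The covering is trivial over each $V_i$. The inclusion of the preimage of $V_i$ into $\widetilde X$ induces zero on homology of positive degree. Hence, for $j\geq2$, the Mayer-Vietoris sequence embeds $H_j(\widetilde X;\mathbb F)$ into the free module $H_{j-1}(V_1\cap V_2;\mathbb F)\otimes\Lambda$. Since $\Lambda$ is a principal ideal domain, $H_j(\widetilde X;\mathbb F)$ is free. The exact sequence

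$$H_j(\widetilde X;\mathbb F)\xrightarrow{\ \zeta-1\ }H_j(\widetilde X;\mathbb F)\longrightarrow H_j(X;\mathbb F)=0$$

forces this free module to be zero. So $\widetilde X$ is simply connected and acyclic over every field, hence contractible. Therefore $X\simeq S^1$. ∎

We say that a space *occurs at length $h$* if it is homotopy equivalent to $M(1)$ for some problem with concave $g$ that has an MFCQ interval $[t_1,1]$ of relative length $h$.

**Theorem 5.** *Let $0<h<1$.*

*(a) Every sphere occurs at length $h$.*

*(b) For $m\ge2$, the space $\mathbb{RP}^{m-1}$ occurs at length $h$ whenever $h<\frac m{2(m-1)}$.*

*(c) For every nonempty finite simplicial complex $Z$ there is $h_Z>1/2$ such that $Z$ occurs at every length $h<h_Z$.*

For $h>1/2$ the condition in (b) is equivalent to $m<2h/(2h-1)$. So Theorem 4(a) is sharp for every $h$. The case $m=3$ shows that $3/4$ cannot be lowered in Theorem 4(b).

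### A preliminary result

For a convex subset $C$ of a real Hilbert space, we call $\|x\|^2$ a critical value of $C$ if $x\in C$ and $\langle x,y-x\rangle\le0$ for all $y\in C$. We write $C_\tau:=\{x\in C\mid\|x\|^2\ge\tau\}$.

**Lemma 3.** *Let $Y$ be a subset of the unit sphere that is homeomorphic to a finite complex and has more than one point. Let $C$ be its closed convex hull, and let $\beta\le\gamma<1$. Suppose that $\|x\|^2\ge\beta\geq 0$ on $C$, and that $C$ has no critical value in $(\gamma,1)$. Then $Y$ occurs at every length $0<h<\frac{1-\gamma}{1-\beta}$.*

*Proof.* The set $C$ is compact and consists of the barycentres of probability measures on $Y$. Hence the sets $C_\tau$ decrease to $C_1=Y$ as $\tau\uparrow1$. Moreover, $Y$ is a neighbourhood retract.

Fix $\sigma$ with $\gamma<\sigma<1-h(1-\beta)$, put $\varepsilon=(1-\sqrt\sigma)/3$, and fix two distinct points of $Y$. Choose $\tau<1$ so close to 1 that:

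- $\tau-h(\tau-\beta)\ge\sigma$ and $\sqrt\tau\ge1-\varepsilon$;
- the midpoint of the two fixed points is not in $C_\tau$;
- there is a retraction $r:C_\tau\to Y$ that moves points by at most $\varepsilon$.

Let $P$ be the convex hull of a finite subset of $Y$ containing the two fixed points. If this subset is dense enough, the nearest point map $\Pi:C\to P$ moves points by at most $1-\sqrt\tau$. We may also assume that $P$ has no critical value in $[\sigma,\tau]$. Otherwise, critical points of increasingly fine polytopes would accumulate at a critical point of $C$ with value in $[\sigma,\tau]$.

The maps $\Pi:Y\to P_\tau$ and $r:P_\tau\to Y$ are homotopy inverse. For $y\in Y$ the segment $[y,\Pi y]$ lies in $C_\tau$, and applying $r$ to it gives $r\Pi\simeq\mathrm{id}$. For $x\in P_\tau$ the segment $[x,\Pi rx]$ has length at most $2\varepsilon$, so it lies in $P_\sigma$. Applying the retraction $P_\sigma\to P_\tau$ of Lemma 1 gives $\Pi r\simeq\mathrm{id}$.

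Finally, $\beta':=\min_P\|x\|^2$ lies in $[\beta,\tau)$. Thus $[\tau-h(\tau-\beta'),\tau]\subset[\sigma,\tau]$. By Remark 1, applied with $g=\tau-\|x\|^2$, this is an MFCQ interval of relative length $h$, and $M(1)=P_\tau$. ∎

### Proof of Theorem 5

(a) Take $Y=S^d$. The unit ball has only the critical values 0 and 1, so Lemma 3 applies with $\beta=\gamma=0$.

(b) Take $Y=\{vv^T\mid v\in\mathbb R^m,\ \|v\|=1\}$ with the trace inner product. Then $C$ consists of the positive semidefinite matrices of trace 1. A matrix $x\in C$ is critical exactly when $\lambda_{\max}(x)\le\operatorname{tr}x^2$, that is, when its nonzero eigenvalues are equal. The critical values are $1,\frac12,\dots,\frac1m$. Apply Lemma 3 with $\beta=1/m$ and $\gamma=1/2$.

(c) We represent points by probability measures, in the spirit of the metric thickenings of [1]. Realize $Z$ geometrically in $\mathbb R^d$, replacing a single point by a segment if necessary. Choose $\varrho>0$ such that every subset of $Z$ of diameter less than $\varrho$ lies in the open star of a vertex.

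For $0<\eta\le1$, the Gaussian kernel $G(x,z)=\exp(-\|x-z\|^2/\eta^2)$ is positive definite. Hence $G(x,z)=\langle\Phi(x),\Phi(z)\rangle$ for a continuous injection $\Phi$ into the unit sphere of a Hilbert space. Take $Y=\Phi(Z)$. A point $\int\Phi\,d\mu$ of $C$ has squared norm

$$q=\int u\,d\mu,\qquad\text{where }u(x):=\int G(x,z)\,d\mu(z).$$

If this point is critical, then $u\le q$ on $Z$, and therefore $u=q$ on the support of $\mu$. We distinguish two cases.

*Case 1: the support lies in the star of a vertex $v$.* For $x$ in the support we have $[x,v]\subset Z$, so $\nabla u(x)^T(v-x)\le0$. Integration with respect to $\mu$ and symmetrization give

$$0\ge\frac2{\eta^2}\iint G(x,z)(z-x)^T(v-x)\,d\mu\,d\mu=\frac1{\eta^2}\iint G(x,z)\|z-x\|^2\,d\mu\,d\mu .$$

Thus $\mu$ is a point mass and $q=1$.

*Case 2: the support contains points $x,y$ with $\|x-y\|\ge\varrho$.* Every $z$ is at distance at least $\varrho/2$ from one of them. Hence

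$$q=\tfrac12\big(u(x)+u(y)\big)\le\gamma:=\tfrac12\big(1+e^{-\varrho^2/(4\eta^2)}\big).$$

So $C$ has no critical value in $(\gamma,1)$.

Next, partition $Z$ into at most $A\eta^{-d}$ Borel sets $B_i$ of diameter at most $\eta$, where $A\geq1$ depends only on $Z$. For every $\mu$,

$$q\ge e^{-1}\sum_i\mu(B_i)^2\ge\beta:=\frac{\eta^d}{eA}.$$

For small $\eta$ we have $e^{-\varrho^2/(4\eta^2)}<\beta$. Then $h_Z:=\frac{1-\gamma}{1-\beta}>\frac12$, and Lemma 3 applies. ∎

## 5 Some applications

### 5.1 Global quadratic optimization

Let $f$ be a nonconstant quadratic function on $P$, with minimum $f^-$ and maximum $f^+$. We apply our results to $g=f-\mathrm{const}$. The depth of a strict nonglobal local minimizer $\bar x$ is then its barrier height divided by $f^+-f(\bar x)$.

**Corollary 1.** *Let $\bar x$ be a strict nonglobal local minimizer of depth $h>1/2$, and let $z$ maximize $\nabla f(\bar x)^Ty$ over $y\in P$.*

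*(a) We have $f(z)-f^-\le4h(1-h)(f^+-f^-)$.*

*(b) Suppose that all nonglobal local minimizers are strict and have depth greater than $3/4$. Then $\bar x$ is the only one. Every local minimizer reached from $z$ along a path in $P$ on which $f$ does not increase is global.*

*Proof.* Part (a) is Theorem 2(a) with $k=1$ and $c=2h-1$. In (b), uniqueness follows from Theorem 1. By Theorem 2(b), such a path cannot reach $\bar x$. ∎

### 5.2 The lifted embedding

In [13, Section 5.1.1] an indefinite $f$ is written as $f_1-f_2$ with $f_1,f_2$ convex. The feasible sets of the resulting embedding have the form

$$\{(x,x_{n+1})\mid x\in P,\ \ f_1(x)-\vartheta(t)\le x_{n+1}\le f_2(x),\ \ x_{n+1}^2\le q\},$$

where $\vartheta$ is affine and decreasing. Let $q\ge\max_Pf_2^2$. Moving $x_{n+1}$ up to $f_2(x)$ deforms this set onto a copy of $\{x\in P\mid f(x)\le\vartheta(t)\}$, compatibly with the inclusions for different $t$. Hence Theorems 1, 2 and 4 carry over to this embedding for every decomposition of $f$, if the elapsed range is measured from the parameter with $\vartheta(t)=f^+$.

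**Remark 2.** The convexity of the fixed set $P$ is essential. The results do not extend to the general embedding $P_1(t)$ of [13], which has a fixed concave constraint. For example, the constraint $\sum x_i^2\ge3/4$ splits the simplex of Example 3.2 into $k+1$ components, which no relaxation of another constraint can join.

**Remark 3.** Regularity in the sense of Jongen, Jonker and Twilt is neither assumed in our theorems nor claimed for our examples. We do not decide whether the Betti numbers of $M(t_2)$, like its category, are bounded in terms of $h$ for $1/2<h<3/4$.
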